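\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\lpmln{{\rm LP}^{\rm MLN}}
\def\ar{\leftarrow}
\def\mo#1{\mathsf{#1}}
\def\st#1{\mathbf{#1}}
\def\pr#1{\mathit{#1}}
\def\HT{\mathrm{HT}}
\def\K{\mathcal{K}}
\def\cl{\mathrm{cl}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{patthm}{Theorem on Patterns}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Deciding Equivalence of Guarded $\lpmln$ Programs with Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that it is decidable whether two function-free guarded $\lpmln$ programs define the same probability distribution on every finite database, under the convention that hard rules must be satisfied. Guarded programs may contain arbitrary recursive Datalog rules as soft rules and arbitrary quantifier-free soft constraints. Only hard rules, and negation and disjunction in soft rules, need guards. The problem is 2NEXPTIME-complete, and 2EXPTIME-complete without disjunction. The same bounds hold for strong equivalence relative to a given set of predicates that the rest of the program may define. For any function-free, quantifier-free program whose hard rules are guarded, we also compute a finite linear system that says exactly which weight vectors define the same distributions, so identifiability of the weights is decidable. One unguarded rule makes equivalence undecidable, and so does passing from exact to approximate equality of distributions.
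\end{abstract}

\section{Introduction}

The language $\lpmln$ \cite{lw16} attaches weights to the rules of an answer set program, in the manner of Markov logic \cite{rd06}. A set of atoms is a soft stable model if it is a stable model of the rules that it satisfies, and the weights of those rules determine its probability.

Lee and Luo \cite{ll19} and Wang et al.\ \cite{wszz21} asked when one such program can be replaced by another. They characterized strong equivalence of ground programs and proved it co-NP-complete. In practice, however, a program has variables, and a replacement should be correct for all data. Moreover, strong equivalence lets the rest of the program add rules for every predicate. This invalidates simplifications that are justified by induction on a recursive definition. For instance, in
\begin{equation}\label{eq:intro}
\begin{array}{rl}
w_1:& \pr{active}(x)\\
w_2:& \pr{infl}(x,y)\ar \pr{friend}(x,y),\ \pr{active}(x)\\
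w_3:& \pr{infl}(x,z)\ar \pr{infl}(x,y),\ \pr{infl}(y,z),\ \pr{active}(x)
\end{array}
\end{equation}
the last occurrence of $\pr{active}(x)$ can be dropped as long as no other rule defines $\pr{infl}$, although the result is not strongly equivalent to \eqref{eq:intro}. Weight learning \cite{lw18} raises a question of the same kind. If two weight vectors define the same distribution on every database, then no amount of data can separate them.

For ordinary logic programs, such questions are undecidable. This is so for equivalence of Datalog queries \cite{sh93} and for uniform equivalence of answer set programs with variables \cite{eftw05}. Weights add a further difficulty, since we must now verify numerical identities on the stable models of infinitely many groundings.

In this paper, we prove three results about function-free programs with quantifier-free formulas. Domains are finite, all predicates are observable, and hard rules must be satisfied.
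\begin{itemize}
\item Equivalence of \emph{guarded} programs is 2NEXPTIME-complete, and so is strong equivalence relative to a given set of head predicates (Theorem~\ref{thm:main}). Every soft Datalog program is guarded, whatever form its recursion takes.
\item If the hard rules are guarded, then, with no restriction on the soft formulas, the changes of weights that preserve the distributions form a computable linear space (Theorem~\ref{thm:weights}).
\item Decidability is lost if one rule may be unguarded, if hard rules may be violated, or if the distributions need only be close (Theorem~\ref{thm:undec}).
\end{itemize}

The starting point is Lee and Luo's observation that soft stable models are the stable models of choice formulas. It implies that a soft rule $h\ar B$ affects stability in the same way as $h\ar B,\neg\neg h$, in which the head serves as its own guard.

Guards are a known source of decidability, notably in the guarded negation fragment \cite{bcs15} and its Datalog variant \cite{bco12}. The closest earlier result is that of Barsukov, Pinsker and Rydval \cite{bpr25}, who use Ramsey theory to prove containment for guarded monotone SNP 2NEXPTIME-complete. Our Lemmas~\ref{lem:amalg}--\ref{lem:test} adapt that method. Two further steps are needed here. First, stability is a minimality condition that is not inherited by substructures, so we have to determine which structures occur \emph{inside} finite soft stable models. Second, we show that a linear identity between counts of true ground formulas holds in all these models exactly when it holds in their small substructures.

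Section~\ref{sec:prelim} reviews the language and two combinatorial theorems. Section~\ref{sec:equiv} defines the notions of equivalence and states the main results. Sections~\ref{sec:pat} and~\ref{sec:count} carry out the two steps just described. Section~\ref{sec:check} gives the decision procedure and the lower bounds, and Section~\ref{sec:undec} proves the undecidability results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Language $\lpmln$}

A signature $\sigma$ consists of a finite nonempty set $C$ of constants and a finite set of predicates, some of which may be declared \emph{input} predicates. Formulas are built from atoms, equalities and $\bot$ with $\land,\lor,\to$, and $\neg R$ stands for $R\to\bot$. They may contain variables but no quantifiers. We do not count equalities as atoms.

A \emph{program} is a finite list of weighted formulas $w:R$. A formula is \emph{soft} if $w$ is real and \emph{hard} if $w$ is the symbol $\alpha$. Union of programs means concatenation. The grounding of a program over a finite domain $U\supseteq C$ contains one instance of each weighted formula for each substitution of members of $U$ for its variables, with equalities evaluated. We write $\#_R(X)$ for the number of substitutions that make $R$ true in a set $X$ of ground atoms.

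A \emph{database} is a pair $(U,I)$, where $I$ is a set of ground input atoms over $U$. Let $X$ be a set of ground atoms over $U$ whose input part is $I$. Following \cite{ll19}, a pair $\langle Y,X\rangle$ with $Y\subseteq X$ is a \emph{soft HT model} of $\mo F$ if it satisfies, in the logic of here-and-there, every formula of the grounding that is true in $X$. Put
\[
\HT_{\mo F}(X)=\{Y\mid I\subseteq Y\subseteq X,\ \langle Y,X\rangle\text{ is a soft HT model of }\mo F\}.
\]
This set always contains $X$. It equals $\{X\}$ iff $X$ is a soft stable model of the grounding together with the facts $I$ \cite[Proposition~4]{ll19}.

We call $X$ a \emph{world} of $\mo F$ on $(U,I)$ if $\HT_{\mo F}(X)=\{X\}$ and $X$ satisfies all hard formulas. The distribution $P_{\mo F}$ on this database gives each world a probability proportional to
\[
W_{\mo F}(X)=\exp\Big(\sum_{w:R\text{ soft in }\mo F} w\cdot\#_R(X)\Big)
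\]
and gives $0$ to every other set. If there is no world, $P_{\mo F}$ is identically $0$. Requiring hard formulas to hold is the convention of \cite{lw18}. With the input held fixed, it agrees with the limit $\alpha\to\infty$ used in \cite{ll19} whenever a world exists. This is always so in the absence of hard formulas, since $I$ is then a world.

A \emph{rule} is a formula
\begin{equation}\label{eq:rule}
H\ar B,\ \neg\neg E,\ \neg N,
\end{equation}
where $H,B,E$ are finite sets of atoms and $N$ is a finite set of atoms and equalities. The head is read as a disjunction and the body as a conjunction, with the negations applied to each member. A ground instance of \eqref{eq:rule} \emph{excludes} $Y$ from $\HT_{\mo F}(X)$ exactly when
\begin{equation}\label{eq:excl}
B\subseteq Y,\quad E\subseteq X,\quad \text{all of $N$ is false in $X$},\quad H\cap Y=\emptyset,\quad H\cap X\neq\emptyset .
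\end{equation}
A \emph{constraint} is any formula of the form $\neg R$. Constraints exclude nothing. A program is \emph{nondisjunctive} if it consists of constraints and of rules with $|H|\le1$.

An \emph{SNP sentence} has the form $\exists\mathbf u\,\forall\bar x\,\varphi$, where $\mathbf u$ is a list of new predicates and $\varphi$ is quantifier-free. It is \emph{Horn} if $\varphi$ is a conjunction of clauses with at most one positive $\mathbf u$-literal each. Let $\mathbf u$ consist of a copy $u_p$ of each predicate $p$. The translation $\Delta$ of \cite[Section~5]{ll19} yields a universal first-order sentence $\Delta_{\mo F}(\mathbf u)$, of polynomial size, which says in $X$ that $\mathbf u$ represents a member of $\HT_{\mo F}(X)$. By \eqref{eq:excl}, we may take it to be Horn in $\mathbf u$ when $\mo F$ is nondisjunctive.

\subsection{Review: Ramsey Classes and Partial Automorphisms}

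This subsection concerns structures in a finite relational language. Substructures are induced. A nonempty class of finite structures is a \emph{strong amalgamation class} if it is closed under isomorphisms and substructures, and any two members that agree on their common vertices are both substructures of some member. By Fra\"\i ss\'e's theorem, such a class consists, up to isomorphism, of the finite substructures of a countable \emph{homogeneous} structure, that is, one in which every isomorphism between finite substructures extends to an automorphism.

A class is \emph{Ramsey} if for all members $\st A,\st B$ and every $c$ there is a member $\st N$ with the following property: under every $c$-coloring of the copies of $\st A$ in $\st N$, some copy of $\st B$ has all its copies of $\st A$ colored alike. The class $\mathcal R$ of all finite linearly ordered structures is Ramsey \cite{nr77}.

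A structure is \emph{irreducible} if any two distinct vertices occur together in a tuple of some relation. A \emph{homomorphism-embedding} is a homomorphism that is an embedding on every irreducible substructure. We use the following case of Hubi\v cka and Ne\v set\v ril's theorem on locally finite subclasses.

\begin{fact}[{\cite[Section~2.1.1]{hn19}}]\label{fact:hn}
Let $\K\subseteq\mathcal R$ be a strong amalgamation class. Suppose there is an $n$ such that a finite structure has a homomorphism-embedding into a member of $\K$ whenever
\begin{enumerate}[(i)]
\item it has one into a member of $\mathcal R$,
\item its irreducible substructures are in $\K$, and
\item each of its substructures with at most $n$ vertices has one into a member of $\K$.
\end{enumerate}
Then $\K$ is Ramsey.
\end{fact}

A \emph{partial automorphism} of a structure is an isomorphism between two of its substructures. The next fact is the Herwig--Lascar theorem.

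\begin{fact}[{\cite[Theorem~3.2]{hl00}; see also \cite{hkn22}}]\label{fact:hl}
Let $\st B$ be a finite structure and $\mathcal T$ a finite set of finite structures. Suppose there is a countable structure $\st M$ such that $\st B$ is a substructure of $\st M$, every partial automorphism of $\st B$ extends to an automorphism of $\st M$, and no member of $\mathcal T$ has a homomorphism into $\st M$. Then there is a finite structure with the same three properties.
\end{fact}

\section{Equivalence in $\lpmln$ with Variables}\label{sec:equiv}

Let $\mo F$ and $\mo G$ be programs over $\sigma$, and let $\rho$ be a set of non-input predicates.

\begin{definition}
Programs $\mo F$ and $\mo G$ are \emph{weakly equivalent} if $P_{\mo F}=P_{\mo G}$ on every database.
\end{definition}

\begin{definition}
A \emph{$\rho$-context} over $U$ is a list of ground weighted rules over $U$, hard or soft, in which new propositional atoms may occur, and in which every head atom is new or has its predicate in $\rho$. Programs $\mo F$ and $\mo G$ are \emph{$\rho$-equivalent} if $P_{\mo F\cup\mo H}=P_{\mo G\cup\mo H}$ on every database $(U,I)$, for every $\rho$-context $\mo H$ over $U$.
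\end{definition}

Let $\mo F_\rho$ be $\mo F$ together with $0:p(\bar x)$ for each $p\in\rho$, and let $X_\rho$ be the set of atoms of $X$ with predicates in $\rho$. Thus $\HT_{\mo F_\rho}(X)$ consists of the sets $Y\in\HT_{\mo F}(X)$ with $Y_\rho=X_\rho$. The next proposition removes the quantification over contexts. It combines \cite[Theorem~2]{ll19} with Woltran's treatment of restricted head alphabets \cite{wo08}.

\begin{prop}\label{prop:char}
Programs $\mo F$ and $\mo G$ are $\rho$-equivalent iff the following hold on every database.
\begin{enumerate}
\item Every world $X$ of $\mo F_\rho$ satisfies the hard formulas of $\mo G$, and for every $Y\in\HT_{\mo G}(X)$ there is $Z\in\HT_{\mo F}(X)$ with $Y_\rho\subseteq Z\subseteq Y$. The same holds with $\mo F$ and $\mo G$ exchanged.
\item The function $\delta=\log W_{\mo F}-\log W_{\mo G}$ is constant on the worlds of $\mo F_\rho$.
\end{enumerate}
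\end{prop}

\begin{proof}
Assume the conditions. Let $X\cup X^{\rm new}$ be a world of $\mo F\cup\mo H$, where $X^{\rm new}$ holds the new atoms. If $Y\in\HT_{\mo F}(X)$ and $Y_\rho=X_\rho$, then by \eqref{eq:excl} no rule of $\mo H$ excludes $Y\cup X^{\rm new}$, so $Y=X$. Hence $X$ is a world of $\mo F_\rho$, and it satisfies the hard formulas of $\mo G$.

Now let $Y\cup Y^{\rm new}\in\HT_{\mo G\cup\mo H}(X\cup X^{\rm new})$, and take $Z$ from Condition~1. Passing from $Y$ to $Z$ removes no head atom of $\mo H$, so $\mo H$ does not exclude $Z\cup Y^{\rm new}$. Therefore $Z=X$ and $Y^{\rm new}=X^{\rm new}$, and then $Y=X$. Thus every world of $\mo F\cup\mo H$ is a world of $\mo G\cup\mo H$. The converse is symmetric, and Condition~2 makes the distributions equal.

Assume next that the programs are $\rho$-equivalent. The context consisting of $0:a$ for all $\rho$-atoms $a$ shows that $\mo F_\rho$ and $\mo G_\rho$ have the same worlds and that Condition~2 holds. Let $X$ be one of these worlds and $Y\in\HT_{\mo G}(X)$. If $Y=X$, take $Z=X$. Otherwise consider
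\[
\mo H=\{0:a\mid a\in Y_\rho\}\cup\{0:a\ar b\mid a\in X_\rho,\ b\in X\setminus Y\}.
\]
It does not exclude $Y$, so $X$ is not a world of $\mo G\cup\mo H$, and hence not of $\mo F\cup\mo H$. Thus some $Z\neq X$ in $\HT_{\mo F}(X)$ is not excluded by $\mo H$. This gives $Y_\rho\subseteq Z$. If $Z$ met $X\setminus Y$, it would contain $X_\rho$ and so equal $X$. Hence $Z\subseteq Y$.
\end{proof}

For $\rho=\emptyset$, the conditions say that the programs have the same worlds with proportional weights, which is weak equivalence. If there are no input predicates or hard formulas and $\rho$ contains every predicate, they are Lee and Luo's conditions for strong equivalence of each pair of groundings.

\begin{example}\label{ex:main}
Let $\mo F$ be \eqref{eq:intro}, with input predicate $\pr{friend}$. Let $\mo G$ omit $\pr{active}(x)$ from the last rule, and let $\rho=\{\pr{active}\}$. In a world $X$ of $\mo F_\rho$ or $\mo G_\rho$, the atom $\pr{infl}(x,y)$ implies $\pr{active}(x)$, because deleting the offending $\pr{infl}$ atoms gives a set that no rule excludes. So $\delta(X)=0$. The first rule excludes every set that misses an $\pr{active}$ atom of $X$, so also $\HT_{\mo F}(X)=\HT_{\mo G}(X)$. The programs are therefore $\rho$-equivalent.

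They are not $\{\pr{infl}\}$-equivalent. Take the empty input and let $\mo H$ consist of the facts $\pr{infl}(a,b)$ and $\pr{infl}(b,c)$. These two atoms and $\pr{infl}(a,c)$ form a world of $\mo G\cup\mo H$ but not of $\mo F\cup\mo H$.
\end{example}

Proposition~\ref{prop:char} still refers to infinitely many databases. We decide its conditions for the following programs.

\begin{definition}
Rule \eqref{eq:rule} is \emph{guarded} if, for each non-ground $L\in H\cup N$, some atom of $B\cup E$, called a \emph{guard} of $L$, contains all variables of $L$. It is \emph{softly guarded} if, for each $h\in H$, adding $h$ to $E$ gives a guarded rule.

A program is \emph{hard-guarded} if its hard formulas are guarded rules. It is \emph{guarded} if, in addition, each soft formula is a constraint or a softly guarded rule.
\end{definition}

A rule with one head atom and no negation is always softly guarded. For example, the last rule of \eqref{eq:intro} is softly guarded but not guarded. Recursion through negation is allowed, and contexts need not be guarded. In the complexity bounds below, the signature and $\rho$ are part of the problem instance.

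\begin{thm}\label{thm:main}
Deciding whether two guarded programs with rational weights are $\rho$-equivalent is 2NEXPTIME-complete. For nondisjunctive guarded programs it is 2EXPTIME-complete. Both lower bounds hold for weak equivalence of programs without hard formulas.
\end{thm}

If $\mo F$ has $m$ soft formulas, let $\mo F(\mathbf w)$ be the result of giving them the weights $\mathbf w\in\mathbb R^m$.

\begin{thm}\label{thm:weights}
From a hard-guarded program $\mo F$ and a set $\rho$ one can compute an integer matrix $M_\rho$ such that, for all $\mathbf w,\mathbf w'\in\mathbb R^m$,
\[
\mo F(\mathbf w)\text{ and }\mo F(\mathbf w')\text{ are $\rho$-equivalent}\quad\text{iff}\quad M_\rho(\mathbf w-\mathbf w')=0 .
\]
Deciding this equivalence, given $\mo F$, $\rho$ and rational $\mathbf w,\mathbf w'$, is 2NEXPTIME-complete.
\end{thm}

In particular, the distributions of $\mo F$ on all databases determine its weights iff $M_\emptyset$ has rank $m$. They determine its behavior in every $\rho$-context iff $M_\emptyset$ and $M_\rho$ have the same kernel. Both properties are thus decidable for hard-guarded programs.

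\section{Patterns of Soft Stable Models}\label{sec:pat}

From now on, a \emph{structure} $\st A$ is a finite set $D(\st A)$ of \emph{elements}, disjoint from $C$, together with a set of ground atoms over $C\cup D(\st A)$. A world is a structure whose elements are $U\setminus C$. Let $[a]$ be the set of elements that occur in an atom $a$. For $S\subseteq D(\st A)$, the \emph{substructure} $\st A|S$ has the elements $S$ and the atoms $a\in\st A$ with $[a]\subseteq S$. The \emph{base} of $\st A$ is $\st A|\emptyset$. Isomorphisms fix the constants.

Structures with a fixed base can be viewed as ordinary relational structures on their elements. We use one relation for each predicate and each way of filling some, but not all, of its argument places with constants (possibly none). We apply Facts~\ref{fact:hn} and~\ref{fact:hl} through this correspondence.

\begin{definition}
A \emph{pattern} of $\mo F$ is a structure isomorphic to a substructure of a world of $\mo F$ on some database.
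\end{definition}

\begin{patthm}
For hard-guarded programs $\mo F$, the following hold.
\begin{enumerate}[(a)]
\item The set of patterns with at most $k$ elements, up to isomorphism, is computable. There is also a nondeterministic algorithm, running in time doubly exponential in $|\mo F|+k$, such that every successful run outputs a superset of this set and some successful run outputs exactly this set.
\item Deciding whether all worlds of $\mo F$ satisfy a given SNP sentence is in 2NEXPTIME.
\item If $\mo F$ is nondisjunctive, then (a), and (b) for Horn sentences, take deterministic doubly exponential time.
\end{enumerate}
\end{patthm}

Here doubly exponential means $2^{2^{p}}$ for a polynomial $p$. We fix a hard-guarded $\mo F$ for the rest of the section.

\subsection{Forced Atoms and Hard Rules}

An atom $a\in\st A$ is \emph{forced} in $\st A$ if it belongs to every member of $\HT_{\mo F}(\st A)$. A structure is a world iff it satisfies the hard rules and all its atoms are forced.

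\begin{lemma}\label{lem:forced}
An atom that is forced in a substructure of $\st A$ is forced in $\st A$.
\end{lemma}

\begin{proof}
The grounding over $C\cup S$ is part of the grounding over $C\cup D(\st A)$, and it mentions only atoms over $C\cup S$. So every member of $\HT_{\mo F}(\st A)$ restricts to a member of $\HT_{\mo F}(\st A|S)$.
\end{proof}

To control the hard rules we record their partial violations, as in the constructions of universal structures in \cite{css99,hn19}. Let $r$ be a hard rule \eqref{eq:rule}. For each $L\in H\cup N$, introduce an atom $\pr{neg}_{r,L}$ with a new predicate, whose arguments are the variables of $L$. Let $\gamma_{r,L}$ be a guard of $L$, or $\top$ if $L$ is ground. Put
\[
Q_r=B\cup E\cup\{\pr{neg}_{r,L}\mid L\in H\cup N\}.
\]
For $q\subseteq Q_r$, let $\partial q$ be the set of variables that occur in both $q$ and $Q_r\setminus q$. Introduce an atom $\pr{part}_{r,q}$ with a new predicate and with arguments $\partial q$. Let $\sigma^+$ be the extended signature. Its \emph{axioms} are the universal closures of
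\[
\begin{array}{ll}
\text{(A1)}& \gamma_{r,L}\land\neg L\to\pr{neg}_{r,L},\\
\text{(A2)}& \pr{part}_{r,\emptyset},\quad\text{and}\quad \beta\to\pr{part}_{r,\{\beta\}}\ \text{ for }\beta\in Q_r,\\
\text{(A3)}& \pr{part}_{r,q}\land\pr{part}_{r,q'}\to\pr{part}_{r,q\cup q'}\ \text{ for disjoint }q,q',\\
\text{(A4)}& \neg\pr{part}_{r,Q_r}.
\end{array}
\]

A \emph{match} is a substitution that makes all atoms of some $Q_r$ true. Axioms (A2)--(A4) rule out matches. A structure that satisfies (A1) and has no match satisfies the hard rules.

Conversely, a $\sigma$-structure that satisfies the hard rules has a \emph{canonical expansion} that satisfies the axioms. Interpret $\pr{neg}_{r,L}$ as $\neg L$, and $\pr{part}_{r,q}$ as the conjunction of $q$ with the variables outside $\partial q$ quantified existentially. Axiom (A3) holds because every variable common to disjoint $q$ and $q'$ lies in $\partial q\cap\partial q'$, so that witnesses can be merged.

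Let $\cl(\st A)$ be the closure of a $\sigma^+$-structure under (A3). By induction, the same merging shows:
\begin{equation}\label{eq:cl}
\parbox{0.86\textwidth}{each $\pr{part}$ atom of $\cl(\st A)$ has the form $\pr{part}_{r,q}\theta$, where $\theta$ is a substitution for the variables of $r$, and $q$ is a disjoint union of sets $q_i$ with $\pr{part}_{r,q_i}\theta\in\st A$.}
\end{equation}

The \emph{type} of a $\sigma$-atom $a$ of a $\sigma^+$-structure $\st A$ is the isomorphism class of the pair $(\st A|[a],a)$. For a set $\Gamma$ of types, let $\K(\Gamma)$ be the class of $\sigma^+$-structures that satisfy the axioms and whose $\sigma$-atoms all have types in $\Gamma$. This class is closed under substructures. From the form of the axioms,
\begin{equation}\label{eq:local}
\parbox{0.86\textwidth}{$\st A\in\K(\Gamma)$ iff $\st A$ satisfies (A3), its base is in $\K(\Gamma)$, and $\st A|[a]\in\K(\Gamma)$ for each $a\in\st A$ that is not a $\pr{part}$ atom.}
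\end{equation}

\begin{lemma}\label{lem:amalg}
For each base in $\K(\Gamma)$, the members of $\K(\Gamma)$ with that base form a strong amalgamation class.
\end{lemma}

\begin{proof}
Let $\st A_1$ and $\st A_2$ agree on their common elements, and put $\st A=\cl(\st A_1\cup\st A_2)$. We claim that $\st A|D(\st A_1)=\st A_1$. Only $\pr{part}$ atoms need attention. Take one whose elements lie in $D(\st A_1)$, and write it as $\pr{part}_{r,q}\theta$ according to \eqref{eq:cl}.

By applying (A3) inside $\st A_1$ and inside $\st A_2$, we may assume that $q$ is the disjoint union of two possibly empty sets $q_1,q_2$ with $\pr{part}_{r,q_i}\theta\in\st A_i$. Since $\partial q_2\subseteq\partial q\cup\partial q_1$, the elements of $\pr{part}_{r,q_2}\theta$ belong to both structures. This atom is therefore in $\st A_1$, and (A3) gives $\pr{part}_{r,q}\theta\in\st A_1$. This proves the claim. The same holds for $\st A_2$, and \eqref{eq:local} gives $\st A\in\K(\Gamma)$.
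\end{proof}

\begin{lemma}\label{lem:ramsey}
For each base in $\K(\Gamma)$, the class $\K^<$ of all members of $\K(\Gamma)$ with that base, equipped with arbitrary linear orders on their elements, is Ramsey.
\end{lemma}

\begin{proof}
Two linear orders that agree on their common part have a common linear extension. So $\K^<$ is a strong amalgamation class. Let $n$ bound the number of variables in each hard rule, and let $\st E$ satisfy (i)--(iii) of Fact~\ref{fact:hn}. By (i), the order relation of $\st E$ has no cycle. Extend it to a linear order, and let $\st E'$ be $\cl(\st E)$ with this order.

Let $a$ be a $\pr{part}$ atom of $\st E'$ such that $[a]$ is empty or lies in an irreducible substructure of $\st E$. By (ii), $[a]$ is linearly ordered in $\st E$, so $\st E|[a]$ is itself irreducible. By \eqref{eq:cl}, we have $a\in\cl(\st E|S)$ for some $S\supseteq[a]$ with $|S|\le n$. By (iii), there is a homomorphism-embedding $h$ from $\st E|S$ into some $\st A\in\K^<$. As $\st A$ satisfies (A3), it contains $h(a)$. Since $h$ is an embedding on $[a]$ and the bases agree, $a\in\st E$.

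Thus $\st E'$ has the same base as $\st E$, and no irreducible substructure of $\st E$ has changed. The identity is a homomorphism-embedding into $\st E'$, and $\st E'\in\K^<$ by (ii) and \eqref{eq:local}. Fact~\ref{fact:hn} now applies.
\end{proof}

\subsection{Reduction to Propositional Satisfiability}

An \emph{extension} of $\st A\in\K(\Gamma)$ is a member of $\K(\Gamma)$ that has $\st A$ as a substructure. The next lemma is a form of the canonization argument of \cite{bpt13,bpr25}.

\begin{lemma}\label{lem:test}
Let $\st A\in\K(\Gamma)$, and let $\Psi=\exists\mathbf u\,\forall x_1\dots x_l\,\varphi$ be an SNP sentence in which elements of $\st A$ may occur. In time doubly exponential in $|\mo F|+|D(\st A)|+|\Psi|$ one can construct a propositional formula that is satisfiable iff every extension of $\st A$ satisfies $\Psi$. The formula is Horn if $\Psi$ is.
\end{lemma}

\begin{proof}
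Regard the elements of $\st A$ as additional constants. The type of an atom over the larger set of constants determines its original type. So the extensions of $\st A$ are the members with base $\st A$ of some class $\K(\Gamma')$, and Lemmas~\ref{lem:amalg} and~\ref{lem:ramsey} apply to them. In the rest of this proof, elements are counted in the new sense.

Introduce a propositional variable for each isomorphism class of pairs $(\st B,e)$, where $\st B$ is an ordered extension with at most $l$ elements and $e$ is a ground $\mathbf u$-atom with $[e]=D(\st B)$. For each ordered extension $\st B$ with at most $l$ elements, up to isomorphism, take all ground instances of $\varphi$ over $\st B$. Evaluate the $\sigma$-atoms and equalities in $\st B$, and replace each $\mathbf u$-atom $e$ by the variable of $(\st B|[e],e)$. Let $T$ be the conjunction of the resulting formulas.

Suppose $T$ has a satisfying assignment. Given any extension $\st B$, order it arbitrarily, and make $e$ true iff $(\st B|[e],e)$ has a variable that is assigned true. Each instance of $\varphi$ involves at most $l$ elements, so it is satisfied.

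Conversely, suppose that all extensions satisfy $\Psi$. By amalgamation, some ordered extension $\st B^*$ contains a copy of every ordered extension with at most $l$ elements. An interpretation of $\mathbf u$ in an ordered extension gives a color to each set $S$ of at most $l$ elements: the set of true $\mathbf u$-atoms $e$ with $[e]=S$, with each element replaced by its rank in $S$. The number of colors is bounded independently of the extension.

Apply Lemma~\ref{lem:ramsey} successively to the finitely many isomorphism classes with at most $l$ elements. We obtain an ordered extension $\st N$ in which every such coloring admits a copy of $\st B^*$ on which isomorphic ordered substructures have equal colors. Take an interpretation of $\mathbf u$ that witnesses $\Psi$ in $\st N$. On the resulting copy of $\st B^*$, the truth of an atom $e$ with at most $l$ elements depends only on the isomorphism class of $(\st N|[e],e)$. This defines an assignment that satisfies $T$.

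The signature $\sigma^+$ has exponentially many predicates, each of polynomial arity. Over polynomially many constants and elements there are thus exponentially many atoms and doubly exponentially many structures. This gives the time bound. The construction preserves Horn clauses.
\end{proof}

\subsection{Eliminating Types}

An atom is forced in a $\sigma^+$-structure if it is forced in its $\sigma$-reduct. A type $(\st A,a)\in\Gamma$ is \emph{removable} if $\st A\notin\K(\Gamma)$, or if $a$ is forced in no extension of $\st A$.

\begin{lemma}\label{lem:elim}
Let $\Gamma$ be obtained from the set of all types by successively deleting removable types.
\begin{enumerate}[(a)]
\item The canonical expansion of every world is in $\K(\Gamma)$.
\item If no type of $\Gamma$ is removable, then the $\sigma$-reduct of every member of $\K(\Gamma)$ is a pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
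(a) We use induction on the number of deletions. If the canonical expansion $\st X$ of a world is in $\K(\Gamma)$, then for each $\sigma$-atom $a\in\st X$ it is an extension of $\st X|[a]$ in which $a$ is forced. So none of its types can be deleted next.

(b) Let $\st A\in\K(\Gamma)$. All structures in this proof have the same base as $\st A$. For each type $\tau=(\st A_\tau,a_\tau)\in\Gamma$ with this base, choose an extension $\st B_\tau$ of $\st A_\tau$ in which $a_\tau$ is forced. After renaming elements, Lemma~\ref{lem:amalg} gives $\st B\in\K(\Gamma)$ having $\st A$ and all the $\st B_\tau$ as substructures. Every $\sigma$-atom of $\st B$ is the image of some $a_\tau$ under a partial automorphism of $\st B$. We extend these maps to automorphisms, following the idea of Gr\"adel's proof of the finite model property for the guarded fragment \cite{gr99}.

By Lemma~\ref{lem:amalg} and Fra\"\i ss\'e's theorem, $\st B$ is a substructure of a countable homogeneous structure with no match. Over the fixed base, having no match amounts to forbidding homomorphisms from finitely many finite relational structures. To obtain them, take each $Q_r$ and each way of replacing some of its variables by constants such that the atoms that become ground lie in the base. View the remaining atoms as a structure on the remaining variables. Fact~\ref{fact:hl} therefore gives a finite structure $\st N$ with no match, having $\st B$ as a substructure, such that each partial automorphism of $\st B$ extends to an automorphism of $\st N$.

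Let $\st N'$ have the same elements as $\st N$, but only the atoms $g(a)$, where $a\in\st B$ and $g$ is an automorphism of $\st N$. Every $g(\st B)$ is a substructure of $\st N'$, and every atom of $\st N'$ lies in one of them. An instance of (A1) with a true guard thus lies within some $g(\st B)$, and so it holds. Since $\st N'$ has no match, it satisfies the hard rules.

Finally, each $\sigma$-atom of $\st N'$ is $g(a_\tau)$ for some $\tau$ and some automorphism $g$. It is forced in $g(\st B_\tau)$, and hence in $\st N'$ by Lemma~\ref{lem:forced}. So the $\sigma$-reduct of $\st N'$ is a world, and the $\sigma$-reduct of $\st A$ is a substructure of it.
\end{proof}

\begin{proof}[Proof of the Theorem on Patterns]
There are doubly exponentially many types. For $\st A\in\K(\Gamma)$, the type $(\st A,p(\bar c))$ is removable iff every extension of $\st A$ satisfies
\[
\exists\mathbf u\,(\Delta_{\mo F}(\mathbf u)\land\neg u_p(\bar c)).
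\]
By Lemma~\ref{lem:test}, this is decidable, and a satisfying assignment of doubly exponential size certifies it. Hence a maximal sequence of deletions can be computed, and any sequence of deletions can be guessed and verified in doubly exponential time.

For (a), output the $\sigma$-reducts of the members of $\K(\Gamma)$ with at most $k$ elements. By Lemma~\ref{lem:elim}, the output contains all the required patterns, and it contains nothing else if the sequence is maximal.

For (b), use Lemma~\ref{lem:test} once more to certify that, for each base in $\K(\Gamma)$, all its extensions satisfy the given sentence. If this succeeds, all worlds satisfy the sentence by Lemma~\ref{lem:elim}(a). Conversely, SNP sentences are preserved under substructures. So if all worlds satisfy the sentence, then all patterns do, and by Lemma~\ref{lem:elim}(b) certificates exist for a maximal sequence.

In the situation of (c), all the propositional formulas are Horn, so their satisfiability is decided in time polynomial in their size.
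\end{proof}

\medskip\noindent
{\bf Example~\ref{ex:main} Continued}\ \
The patterns of $\mo F$ are exactly the structures in which $\pr{infl}(x,y)$ implies $\pr{active}(x)$. To extend such a structure to a world, add for each atom $\pr{infl}(a,b)$ a new element $c$ and the atoms $\pr{active}(c)$, $\pr{friend}(a,c)$, $\pr{friend}(c,b)$, $\pr{infl}(a,c)$, $\pr{infl}(c,b)$. A pattern need not itself be a world, since the derivations of its atoms may pass through other elements.

\section{Weight Identities by Reduction to Patterns}\label{sec:count}

A \emph{$k$-count} is a function $f(\st A)=\sum_i v_i\,\#_{R_i}(\st A)$, where the $v_i$ are real numbers and each formula $R_i$ has at most $k$ variables.

\begin{thm}\label{thm:count}
Let $\mo F$ be hard-guarded. A $k$-count vanishes on all worlds of $\mo F$ iff it vanishes on all patterns of $\mo F$ with at most $k$ elements.
\end{thm}

\begin{proof}
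\emph{Right-to-left.} Let $f_0(\st A)$ be the contribution to $f(\st A)$ of the substitutions that use every element of $\st A$. Then
\[
f(\st A)=\sum_{S\subseteq D(\st A),\ |S|\le k}f_0(\st A|S).
\]
Patterns are closed under substructures. By induction on size, $f_0$ vanishes on the patterns with at most $k$ elements. Hence $f$ vanishes on all worlds.

\emph{Left-to-right.} Let $\st X$ be a world and $S\subseteq D(\st X)$. For $t\ge1$, let $\st X^t$ be the union of $t$ copies of $\st X$ that share $\st X|S$ and otherwise have disjoint sets of elements. We claim that $\st X^t$ is a world. Each copy is a substructure of $\st X^t$, so all atoms are forced by Lemma~\ref{lem:forced}.

Let $\pi$ be the map that folds the copies back onto $\st X$. Suppose that a substitution $\theta$ violates a hard rule \eqref{eq:rule} in $\st X^t$. Then $\pi\theta$ makes $B\cup E$ true in $\st X$. For $L\in H\cup N$, the elements of $L\theta$, if there are any, occur in a true guard and so lie in one copy. As $\pi$ is an isomorphism on that copy, $L$ is false under $\pi\theta$. Thus $\st X$ violates the rule, which is impossible. This proves the claim.

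Group the substitutions over $\st X^t$ by the set of copies from which they use an element outside $S$. This set has at most $k$ members, and the contribution of a group depends only on their number. Therefore
\[
f(\st X^t)=f(\st X|S)+\sum_{j=1}^k c_j\binom tj
\]
with coefficients $c_j$ independent of $t$. This polynomial in $t$ vanishes at every positive integer, so it also vanishes at $0$. That is, $f(\st X|S)=0$.
\end{proof}

\section{Checking Equivalence}\label{sec:check}

We now prove Theorems~\ref{thm:main} and~\ref{thm:weights}.

\subsection{Checking Condition 1 of Proposition~\ref{prop:char}}

Let $\mo F$ and $\mo G$ be guarded. For each predicate $p$, introduce a new \emph{input} predicate $p'$. Let $\mo F'$ consist of $\mo F_\rho$ and the hard rules
\[
\begin{array}{ll}
\ar p'(\bar x),\ \neg p(\bar x) & \text{for each predicate $p$ of $\sigma$},\\
\ar p(\bar x),\ \neg p'(\bar x) & \text{for each input predicate $p$ of $\sigma$},\\
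\ar B',\ E,\ h,\ \neg N,\ \neg H' & \text{for each rule \eqref{eq:rule} of $\mo G$ and each $h\in H$}.
\end{array}
\]
The rules in the last line are guarded because the rules of $\mo G$ are softly guarded. So $\mo F'$ is hard-guarded. By \eqref{eq:excl}, its worlds are exactly the sets $X\cup Y'$, where $X$ is a world of $\mo F_\rho$ and $Y\in\HT_{\mo G}(X)$.

Let $\chi$ be the universal closure of the conjunction of the hard rules of $\mo G$. The first half of Condition~1 holds on all databases iff all worlds of $\mo F'$ satisfy
\[
\exists\mathbf u\,\Big(\chi\land\Delta_{\mo F}(\mathbf u)\land\bigwedge_{p}\forall\bar x\,(u_p(\bar x)\to p'(\bar x))\land\bigwedge_{p\in\rho}\forall\bar x\,(p'(\bar x)\to u_p(\bar x))\Big).
\]
By the Theorem on Patterns, this can be checked in 2NEXPTIME. If $\mo F$ is nondisjunctive, then so is $\mo F'$, the sentence is Horn, and the check is in 2EXPTIME. The second half of the condition is symmetric.

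\subsection{Checking Condition 2 of Proposition~\ref{prop:char}}

Here $\mo F$ need only be hard-guarded. The constant in Condition~2 may depend on the database, so we compare two worlds at a time. Let a star denote the renaming of all non-input predicates to new ones, and put $\mo D=\mo F_\rho\cup(\mo F_\rho)^*$. This program is hard-guarded, and it is nondisjunctive if $\mo F$ is. Its two halves share only input atoms, which belong to every member of $\HT$. So the worlds of $\mo D$ on a database are the sets $X_1\cup X_2^*$, where $X_1$ and $X_2$ are worlds of $\mo F_\rho$ on that database.

Let $k$ bound the number of variables in each formula of $\mo F$ and $\mo G$. Then $\delta$ is a $k$-count, and Condition~2 says that $\delta-\delta^*$ vanishes on all worlds of $\mo D$. By Theorem~\ref{thm:count}, this holds iff it vanishes on the patterns of $\mo D$ with at most $k$ elements. Run the algorithm of part (a) of the Theorem on Patterns, and accept iff $\delta-\delta^*$ vanishes on its whole output. Some run accepts iff Condition~2 holds. Together with part (c), this completes the upper bounds of Theorem~\ref{thm:main}.

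Suppose now that the two programs differ only in the weights of their soft formulas $R_1,\dots,R_m$. Then Condition~1 holds with $Z=Y$, and the patterns of $\mo D$ do not depend on the weights. Let $M_\rho$ have the row
\[
\big(\#_{R_i}(\st A)-\#_{R_i^*}(\st A)\big)_{1\le i\le m}
\]
for each pattern $\st A$ of $\mo D$ with at most $k$ elements. This proves Theorem~\ref{thm:weights}, apart from its lower bound.

\subsection{Lower Bounds}

\paragraph{Disjunctive programs.}
We use the following standard 2NEXPTIME-complete problem. Given $n\ge1$ in unary, tiles $1,\dots,m$, and relations $\pr{Hor}$ and $\pr{Ver}$ of horizontal and vertical compatibility, can the square of side $2^{2^n}$ be tiled with tile $1$ at $(0,0)$? The reduction uses the saturation technique of Eiter and Gottlob \cite{eg95}. See \cite{bl16} for related lower bounds.

There are constants $0,1$ and an input predicate $\pr{bit}$ of arity $n+1$. Each $x\in U$ has a \emph{value} below $2^{2^n}$, whose binary digits are given by the atoms $\pr{bit}(x,\bar u)$ for $\bar u\in\{0,1\}^n$. The positions are ordered lexicographically, and $\bar0$ is the least significant. Write $b^1$ for $\pr{bit}$ and $b^0$ for $\neg\pr{bit}$. Let $j$ range over $\{0,1\}$, and let $(\bar u,\bar v)$ range over the $n$ pairs of $n$-tuples
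\[
\bar u=(z_1,\dots,z_i,0,1,\dots,1),\qquad \bar v=(z_1,\dots,z_i,1,0,\dots,0)\qquad(0\le i<n).
\]
The \emph{arithmetic rules} are
\[
\begin{array}{rcl}
\pr{low}(x,\bar0)&\ar& b^0(x,\bar0)\\
\pr{low}(x,\bar v)&\ar& \pr{low}(x,\bar u),\ b^0(x,\bar v)\\
\pr{zero}(x)&\ar&\pr{low}(x,\bar1)\\
\pr{carry}_j(x,y,\bar0)&\ar& b^j(x,\bar0),\ b^{1-j}(y,\bar0)\\
\pr{carry}_j(x,y,\bar v)&\ar& \pr{carry}_1(x,y,\bar u),\ b^j(x,\bar v),\ b^{1-j}(y,\bar v)\\
\pr{carry}_0(x,y,\bar v)&\ar& \pr{carry}_0(x,y,\bar u),\ b^j(x,\bar v),\ b^j(y,\bar v)\\
\pr{succ}(x,y)&\ar&\pr{carry}_0(x,y,\bar1).
\end{array}
\]
They negate only input atoms. Their least fixpoint $J$ over the input $I$ contains $\pr{zero}(x)$ iff $x$ has value $0$, and it contains $\pr{succ}(x,y)$ iff the value of $y$ exceeds that of $x$ by one. Add the rules
\[
\begin{array}{ll}
t_1(x,y)\lor\dots\lor t_m(x,y)\ar\neg\neg t_1(x,y),\dots,\neg\neg t_m(x,y)\\
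\pr{bad}\ar\pr{succ}(x,x'),\ t_i(x,y),\ t_{i'}(x',y)&\text{for }(i,i')\notin\pr{Hor}\\
\pr{bad}\ar\pr{succ}(y,y'),\ t_i(x,y),\ t_{i'}(x,y')&\text{for }(i,i')\notin\pr{Ver}\\
\pr{bad}\ar\pr{zero}(x),\ \pr{zero}(y),\ t_i(x,y)&\text{for }i\neq1\\
t_i(x,y)\ar\pr{bad}&\text{for all }i.
\end{array}
\]
Give every rule weight $0$. The resulting program is guarded. We claim that some world contains $\pr{bad}$ iff there is no tiling.

Suppose there is a tiling and a world $X$ contains $\pr{bad}$. The arithmetic atoms of $X$ lie in $J$, since deleting those outside $J$ gives a set that no rule excludes. Now delete from $X$ the atom $\pr{bad}$ and each $t_i(x,y)$ such that $i$ is not the tile at the values of $x$ and $y$. By \eqref{eq:excl}, no rule excludes this proper subset of $X$, a contradiction.

Suppose there is no tiling. Take a database in which every value occurs, and let $X$ consist of $J$, all atoms $t_i(x,y)$, and $\pr{bad}$. Every $Y\in\HT(X)$ contains $J$ and at least one tile for each pair $(x,y)$. Choose one object of each value, and one tile from $Y$ for each pair of chosen objects. As this is not a tiling, $Y$ contains $\pr{bad}$, and then $Y=X$. So $X$ is a world, and the claim follows.

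Obtain $\mo F$ by adding $0:\neg\pr{bad}$, and $\mo G$ by adding $1:\neg\pr{bad}$. On each database, $I$ is a world without $\pr{bad}$. Hence $\mo F$ and $\mo G$ are weakly equivalent iff no world contains $\pr{bad}$, that is, iff a tiling exists. They differ in one weight only, so this proves 2NEXPTIME-hardness in both theorems.

\paragraph{Nondisjunctive programs.}
Containment of a Datalog program $\Pi$ in a union of conjunctive queries is 2EXPTIME-hard \cite{cv97}. Make the extensional predicates input, and write the queries as rules with a new head predicate $g$. Let $\mo G$ consist of $\Pi$ and these rules. Let $\mo F$ also contain $g(\bar x)\ar\pr{goal}(\bar x)$, where $\pr{goal}$ is the goal predicate of $\Pi$. All weights are $0$, so both programs are guarded and their distributions are uniform on their worlds.

A world of $\mo G$ is a world of the soft program $\Pi$ together with any set of $g$-atoms that are answers to the queries. In $\mo F$, the $\pr{goal}$-tuples of that world may be used as well. The least fixpoint of $\Pi$ is a world of $\Pi$ and contains all its other worlds. So $\mo F$ and $\mo G$ are weakly equivalent iff the containment holds. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:weights}.

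\section{Undecidable Extensions}\label{sec:undec}

\begin{thm}\label{thm:undec}
The following hold already for nondisjunctive programs with integer weights.
\begin{enumerate}[(a)]
\item Weak equivalence is undecidable for programs without hard formulas that are guarded except for one rule.
\item Weak equivalence is undecidable for programs that differ in one weight and are guarded except for one hard rule.
\item Fix $0<\varepsilon<1/2$, and consider pairs of guarded programs without hard formulas that differ only in their weights. No algorithm separates the pairs whose total variation distance is at most $\varepsilon$ on every database from those whose distance is at least $1-\varepsilon$ on some database.
\item If hard rules may be violated, and probabilities are defined by the limit $\alpha\to\infty$ with the input held fixed, then weak equivalence of guarded programs is undecidable.
\end{enumerate}
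\end{thm}

\begin{proof}
Finite satisfiability is undecidable for relational sentences $\psi=\forall\bar x\,\exists\bar y\,\bigvee_i\varphi_i$, where each $\varphi_i$ is a conjunction of atoms and negated atoms \cite{bgg97}. Make the predicates of $\psi$ input, and let $\mo K$ be the guarded program
\[
0:\ v(\bar x,\bar y)\ar\varphi_i\quad\text{(for each $i$)},\qquad\qquad 0:\ s(\bar x)\ar v(\bar x,\bar y).
\]
A database satisfies $\psi$ iff $\mo K$ has a world on it that contains all $s$-atoms. Let $g$ be a new propositional atom.

(a) Add $0:g$ to $\mo K$ in one program, and $0:g\ar\neg s(\bar x)$ in the other. The first can add $g$ to every world of $\mo K$, and the second only to those that miss an $s$-atom. They are weakly equivalent iff $\psi$ has no finite model.

(b) Add the hard rule $\ar g,\neg s(\bar x)$ and the soft rule $w:g$ to $\mo K$. Every database has a world without $g$, and it has one with $g$ iff it satisfies $\psi$. So $w=0$ and $w=1$ give weakly equivalent programs iff $\psi$ has no finite model.

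(c) Choose an integer $\lambda$ with $5e^{-\lambda}\le\varepsilon$. Let $\eta$ be the conjunction of the equalities $z=z$ for $|\bar x|+|\bar y|$ new variables $z$. Let $\mo F_+$ and $\mo F_-$ consist of $\mo K$ and
\[
0:\ g,\qquad \pm\lambda:\ \neg\neg(g\land\eta),\qquad -2\lambda:\ \neg\neg(g\land\neg s(\bar x)\land\eta).
\]
Put $t=|U|^{|\bar x|+|\bar y|}$. There are at most $4^t$ worlds without $g$, each of weight $1$. Adding $g$ to one that misses $j$ of the $s$-atoms gives a world of weight $e^{(\pm1-2j)\lambda t}$. So $g$ always has probability at most $e^{-\lambda}$ under $\mo F_-$.

If the database falsifies $\psi$, then always $j\ge1$, and the same bound holds under $\mo F_+$. The two distributions agree conditionally on $\neg g$, so their distance is at most $e^{-\lambda}$. If the database satisfies $\psi$, then $\neg g$ has probability at most $(4e^{-\lambda})^t\le4e^{-\lambda}$ under $\mo F_+$, and the distance is at least $1-5e^{-\lambda}$.

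(d) It is undecidable whether an equation $f_1=f_2$ between polynomials with natural coefficients has a solution in natural numbers \cite{ma93}. Represent the $i$th unknown by the size of a unary input predicate $a_i$. For each monomial of $f_1$, repeated according to its coefficient, take the hard rule $\ar g,a_{i_1}(x_1),\dots,a_{i_d}(x_d)$, where $i_1,\dots,i_d$ index its factors. Do the same for $f_2$ with $\neg g$ in place of $g$. These rules are guarded. Add $w:g$.

The soft stable models with input $I$ are $I\cup\{g\}$ and $I$. They violate $f_1$ and $f_2$ ground hard rules, respectively. The limit distribution depends on $w$ exactly when these numbers are equal. So $w=0$ and $w=1$ give weakly equivalent programs iff the equation has no solution.
\end{proof}

\section{Conclusion}

Lee and Luo divided equivalence of ground $\lpmln$ programs into a structural condition and a condition on weights. We have shown that, for guarded function-free programs whose hard rules must be satisfied, both conditions can be decided for all finite databases at once, and we have determined the complexity of the resulting problem. The condition on weights needs guards only in the hard rules, which makes identifiability decidable with arbitrary quantifier-free soft formulas.

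They also proposed the study of approximate equivalence for learned weights. Theorem~\ref{thm:undec}(c) shows that, without contexts, a bound on the total variation distance over all databases cannot be checked algorithmically. Our results compare distributions on all predicates. We leave open the comparison of marginal distributions of recursive programs when some predicates are hidden.

\end{document}
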